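# Exact Conditions for Low-Gain and Parameter-Independent Output-Feedback IDA-PBC of a Class of Two-Dimensional Systems: Application to Power Converters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cisneros, Fang, He and Ortega gave sufficient conditions for stabilizing a two-dimensional system by a static output-feedback IDA-PBC. Their conditions involve unknown functions and, as we show, guarantee only local stability. We replace them by a test on the plant.

We consider systems with a regular curve of equilibria, whose output derivative increases with the unmeasured state. One scalar ODE, assumed complete, defines a function $\Psi$ of the output. The test asks that $\Psi$ have positive slope at the set point, and that no interval around the set point have the maximum of $\Psi$ at its left end and the minimum at its right end. If the test is passed, a low-gain feedback is stabilizing on explicit regions. It can be made globally stabilizing if a growth condition holds and $\Psi$ runs from $-\infty$ to $+\infty$. Under these two hypotheses, and barring ties between critical values of $\Psi$, the test is also necessary for global stabilization with arbitrarily low gain.

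We then turn to average lossless converter models. For the Boost and Buck-Boost converters, and the Buck converter without ties, the same test decides whether one static voltage feedback, of any gain, gives exponential stability and regulates every trajectory that stays in a given compact range of assignable voltages, for all inductances and capacitances. The load need not be monotone.

## I. Introduction and Background

Interconnection and Damping Assignment Passivity-Based Control (IDA-PBC) stabilizes an equilibrium by giving the closed loop a port-Hamiltonian structure [2]. A variant based on Poincaré's Lemma [3] can reduce its matching PDE to an ODE. Cisneros, Fang, He and Ortega [1] developed this variant for

$$\dot x=f(x,u),\qquad y=x_2,\qquad x\in\mathbb R^2. \tag{1}$$

Write $\hat f(x)=f(x,\hat u(x_2))$. Their main result [1, Proposition 1] assumes a feedback $\hat u$ and a matrix

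$$Q(x)=\begin{bmatrix}\alpha_1&\beta\\-\beta&\alpha_2\end{bmatrix} \tag{2}$$

with the following properties.

- **C1.** $\det Q\ne0$.
- **C2.** $\alpha_1\le0$ and $\alpha_2\le0$.
- **C3.** $Q\hat f=\nabla P$ for some function $P$.
- **C4.** $\hat f(x_\star)=0$.
- **C5.** $\nabla^2P(x_\star)>0$.
- **C6.** The largest invariant subset of $\{\alpha_1\hat f_1^2+\alpha_2\hat f_2^2=0\}$ is $\{x_\star\}$.

That result does not say which plants admit such $\hat u$ and $Q$, or how to find them. Its conclusion of global stability also needs a further hypothesis, as Remark 1 shows.

Static voltage feedbacks for the Boost converter with a resistive load were given in [4], [5] and are reviewed in [6]. Nonlinear loads are treated in [1] and by the power-shaping controllers studied in [7]. In both, the load current must increase with the voltage, at least at the set point. General conditions for static output feedback exist in Hamilton–Jacobi form [8], but they again involve an unknown function of the state.

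The contributions of this paper are the following.

- **G1.** For plants satisfying A1–A3 below, possibly nonlinear in both state and input, we give a checkable test, an explicit controller and explicit regions of attraction.
- **G2.** Under a growth condition and a coercivity condition, the test yields a globally stabilizing IDA-PBC. Barring ties, it is also necessary for global stabilization with arbitrarily low gain.
- **G3.** For the three basic converters (barring ties for the Buck), the test is necessary and sufficient for regulation on a given voltage range by a static feedback that works for all inductances and capacitances. The gain is not restricted here.
- **G4.** We find exactly which converter set points can be made exponentially stable by static voltage feedback. For the Boost and Buck-Boost converters the condition is weaker than that of [1].

Several ideas are borrowed. The obstruction behind the test is a relaxation oscillation [9]. Comparing the two sides of a Liénard system at equal potential energy is due to Filippov [10]. Lemma 2 is a continuous version of the kind of scheduling problem studied by Brightwell and Winkler [11]. Lemma 1 adapts known converse results [2], [12] to the structure (2). We also use the Poincaré–Bendixson theorem, Bendixson's criterion and LaSalle's principle [13], [14].

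Section II contains the main result. Section III describes the converters, Section IV gives their controllers, and Section V concludes.

**Notation.** Mappings are smooth unless stated otherwise. A subscript $\star$ denotes evaluation at the desired equilibrium. *Exponentially stable* means that the Jacobian there is Hurwitz, and GAS stands for globally asymptotically stable. A function is *proper* if its sublevel sets are compact. A function on an open interval is *coercive* if it tends to $-\infty$ at the left end and to $+\infty$ at the right end.

## II. Proposed Test and Controller

### A. The characteristic of the plant

Consider (1) with $x\in\mathcal X=\mathbb R\times\mathcal I$ and $u\in\mathcal U$, where $\mathcal I$ and $\mathcal U$ are open intervals. A *feedback* is a smooth function of $y$ with values in $\mathcal U$. We assume the following.

**A1.** $\partial_{x_1}f_2>0$.

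**A2.** There are $\psi:\mathcal I\to\mathbb R$ and $u_e:\mathcal I\to\mathcal U$ with $f(\psi(y),y,u_e(y))=0$. Along this curve,
$$\Delta:=\partial_uf_1\,\partial_{x_1}f_2-\partial_{x_1}f_1\,\partial_uf_2\ne0 .$$

A1 is an observability condition, and $\Delta\neq0$ excludes a zero at the origin in the linearizations. The desired equilibrium is $x_\star=(\psi(y_\star),y_\star)$.

By A1 and A2, $f(x,u_e(x_2))=(x_1-\psi(x_2))V(x)$ with $V$ smooth and $V_2>0$. Put $S=V_1/V_2$.

**A3.** All solutions of the scalar ODE
$$\frac{dx_1}{dy}=S(x_1,y) \tag{3}$$
exist on the whole of $\mathcal I$.

The global statement uses a stronger hypothesis.

**A4.** For each compact $J\subset\mathcal I$ there are $N,\delta>0$ such that $\partial_{x_1}(f_1/f_2)$ and $\partial_u(f_1/f_2)$ are defined and bounded for $|x_1|\ge N$, $x_2\in J$, $|u-u_e(x_2)|\le\delta$.

A4 bounds $\partial_{x_1}S$ on $\mathbb R\times J$, so it implies A3. Given A1 and A2, it holds whenever $f$ is affine in $x_1$, since $f_1/f_2$ is then smooth in $1/x_1$ at infinity.

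Let $\xi(x)$ be the value at $y_\star$ of the solution of (3) through $x$. Then $x\mapsto(\xi,y)$ is a diffeomorphism of $\mathcal X$, and $\partial_{x_1}\xi>0$. The **characteristic** of the plant is
$$\Psi(y):=\xi(\psi(y),y).$$

**Definition 1.** An interval $[l,r]$ with $l<y_\star<r$ is

- *blocking* if $\Psi(l)\ge\Psi(y)\ge\Psi(r)$ for all $y\in[l,r]$;
- *trapping* if $\Psi(l)<\min_{[y_\star,r]}\Psi$ and $\Psi(r)>\max_{[l,y_\star]}\Psi$;
- *repelling* if it is trapping for $-\Psi$.

The test on an interval $J$ with $y_\star$ in its interior is

> **NB.** $\Psi'_\star>0$, and $J$ contains no blocking interval.

A *tie* in $J$ is a pair $s\le y_\star\le t$ in $J$, possibly with $s=t$, such that $\Psi(s)=\Psi(t)$ and each of $s,t$ is a critical point of $\Psi$ or an endpoint of $J$. For $l\le y_\star\le r$ define

$$\Gamma(l,r)=\max\Big\{\max_{[y_\star,r]}\Psi-\max_{[l,y_\star]}\Psi,\ \ \min_{[y_\star,r]}\Psi-\min_{[l,y_\star]}\Psi\Big\}.$$

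**Fact 1.** (a) If NB holds on $J$, then $\Gamma(l,r)>0$ for all $l\le y_\star\le r$ in $J$ with $l<r$.

(b) If NB fails on $J$ and there is no tie, then $J$ contains a repelling interval.

*Proof.* (a) If $\Gamma(l,r)\le0$, then $\Psi|_{[l,r]}$ has a maximizer in $[l,y_\star]$ and a minimizer in $[y_\star,r]$. Since $\Psi'_\star>0$, this forces $l<y_\star<r$, and neither point is $y_\star$. The two points bound a blocking interval.

(b) The absence of ties gives $\Psi'_\star\ne0$. If $\Psi'_\star<0$, short intervals are repelling. Otherwise there is a blocking interval $[l,r]$, and $\Psi(r)<\Psi_\star<\Psi(l)$.

Suppose $\Psi(t)=\Psi(l)$ for some $t\in[y_\star,r]$. Then $t$ is an interior maximizer, hence critical. So $l$ is neither critical nor an endpoint of $J$, and $\Psi'(l)<0$. Moving $l$ slightly to the left raises $\Psi(l)$ without changing $\min_{[l,y_\star]}\Psi$. Treating $r$ in the same way gives a repelling interval. ∎

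### B. Main result

The proposed controller is
$$\hat u(y)=u_e(y)-k\,\operatorname{sgn}(\Delta)\,(y-y_\star). \tag{4}$$

**Proposition 1.** Assume A1–A3.

**S1.** Let $[a,b]\subset\mathcal I$ be a trapping interval on which NB holds. Fix $\eta_0>0$ and a compact set
$$K\subset\{x:\ a\le x_2\le b,\ \Psi(a)<\xi(x)<\Psi(b)\}.$$
For all small constants $k>0$, the law (4) maps $[a,b]$ into $\mathcal U$ and makes $x_\star$ exponentially stable. Every solution starting in $K$ converges to $x_\star$, keeps $y$ in $[a,b]$, and keeps $\xi$ within $\eta_0$ of $\Psi([a,b])$.

**S2.** Suppose that A4 holds, $\Psi$ is coercive, and NB holds on $\mathcal I$. For every continuous $\delta_0:\mathcal I\to(0,\infty)$ there is a gain $k=k(y)>0$ such that (4) is a feedback with $|\hat u-u_e|\le\delta_0$ that makes $x_\star$ exponentially stable and GAS on $\mathcal X$. It satisfies C1–C6 with a proper $P$.

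**S3.** Let $[l,r]\subset\mathcal I$ be repelling. There is $\delta_0>0$ with the following property. If a feedback with $|\hat u-u_e|\le\delta_0$ on $[l,r]$ makes $x_\star$ asymptotically stable, then the closed loop has a second equilibrium or a periodic orbit in $\mathbb R\times[l,r]$.

Consequently, if A4 holds and $\Psi$ is coercive without ties, then **NB on $\mathcal I$ is necessary and sufficient** for the existence of a globally stabilizing feedback within every positive continuous tolerance of $u_e$.

*Proof.* Take $y_\star=0$. Replacing $u$ by $-u$ if needed, take $\Delta>0$. Put $v=u-u_e(y)$. Since $\partial_{x_2}\xi=-S\,\partial_{x_1}\xi$, we have $\dot\xi=\partial_{x_1}\xi\,(f_1-Sf_2)$, which vanishes for $v=0$. The system therefore reads
$$\dot\xi=v\,\sigma(\xi,y,v),\qquad \dot y=\chi(\xi,y,v), \tag{5}$$
where
$$\partial_\xi\chi>0,\qquad \chi(\Psi(y),y,0)=0,\qquad \sigma(\Psi(y),y,0)=\frac{\Delta\,\partial_{x_1}\xi}{\partial_{x_1}f_2}>0 .$$

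*Step 1: a band around the equilibria.* Fix $\eta\in(0,1]$. Let $\Xi$ be a compact interval, or $\Xi=\mathbb R$ if A4 holds. Choose a continuous $\omega:\mathcal I\to(0,\eta]$ with $\int_{\mathcal I}\omega\le\eta$, so small that $\sigma(\xi,y,0)>0$ on the *band* $|\xi-\Psi(y)|\le\omega(y)$.

There is a continuous $\delta(y)>0$ such that $|v|\le\delta(y)$ implies $u_e(y)+v\in\mathcal U$ and the following.

- (a) $\sigma>0$ in the band.
- (b) $\chi$ has the sign of $\xi-\Psi(y)$ whenever $|\xi-\Psi(y)|\ge\omega(y)$.
- (c) $|v\sigma|\le\omega(y)|\chi|$ whenever $|\xi-\Psi(y)|\ge\omega(y)$ and $\xi\in\Xi$.

It suffices to find a constant $\delta$ for $y$ in each compact interval $J\ni0$. Compactness gives (a), gives (b) on the edges of the band, and gives (c) on bounded sets. Monotonicity of $\chi$ in $\xi$ gives the rest of (b).

If $\Xi=\mathbb R$, then for large $|x_1|$
$$\frac{v\sigma}{\chi}=\partial_{x_1}\xi\,\Big[\frac{f_1}{f_2}(x,u_e+v)-\frac{f_1}{f_2}(x,u_e)\Big].$$
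By A4 the bracket is $O(|v|)$ uniformly. The factor $\partial_{x_1}\xi$ is bounded on $\mathbb R\times J$, by the variational equation of (3). This completes (c).

Call a function $v(y)$ *small* if $|v(y)|\le\delta(y)$ and $yv(y)<0$ for $y\ne0$. Steps 2 and 3 concern small $v$.

*Step 2: confinement.* A point with $\dot y=0$ lies in the band, and there
$$\ddot y=v\,\sigma\,\partial_\xi\chi. \tag{6}$$
So $x_\star$ is the only equilibrium. On any other solution, each zero of $\dot y$ is a nondegenerate maximum with $y>0$ or a nondegenerate minimum with $y<0$. The solution thus splits into *rising* and *falling* arcs.

Consider a rising arc with $\xi\in\Xi$ that starts at $\xi=\xi_0$. Let $M$ be an upper bound for $\Psi$ at the nonpositive outputs that it visits. Then on the arc
$$\Psi(y)-\eta<\xi\le\max\{\xi_0,M+\eta\}+\eta. \tag{7}$$
The first inequality follows from (b). For the second, note that $d\xi/dy\le\omega(y)$ wherever $\xi>M+\eta$. Outside the band this is (c). Inside the band, $\xi>M+\eta$ forces $y>0$, so $\dot\xi<0$ by (a). Integrating and using $\int\omega\le\eta$ gives (7).

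Symmetrically, on a falling arc
$$\min\{\xi_0,m-\eta\}-\eta\le\xi<\Psi(y)+\eta, \tag{8}$$
where $m$ is a lower bound for $\Psi$ at the nonnegative outputs visited.

Now suppose that $a<0<b$ and
$$\Psi(a)+3\eta<c_1\le\min_{[0,b]}\Psi,\qquad \max_{[a,0]}\Psi\le c_2<\Psi(b)-3\eta. \tag{9}$$
Let $\mathcal B$ be the rectangle on which $y\in[a,b]$ and $\operatorname{dist}(\xi,\Psi([a,b]))\le\eta$. Assume that $\Xi$ contains its $\xi$-range. We claim that solutions starting in $[c_1,c_2]\times[a,b]$ stay in $\mathcal B$.

While a solution is in $\mathcal B$, each rising arc starts at the initial point or in the band with $y<0$. Hence $\xi_0\le c_2+\eta$, and (7) gives
$$\Psi(y)-\eta<\xi\le c_2+2\eta<\Psi(b)-\eta.$$
In particular $y\neq b$, and after its first instant the arc lies in the interior of $\mathcal B$. The same holds for falling arcs by (8). So the solution cannot leave $\mathcal B$.

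*Step 3: periodic orbits.* Assume NB on $J$, where $J=[a,b]$ for S1 and $J=\mathcal I$ for S2. The divergence of the closed loop (5) is
$$v\,\partial_\xi\sigma+\partial_y\chi+v'\,\partial_v\chi .$$
At $x_\star$ with $v=0$ we have $\partial_y\chi=-\Psi'_\star\,\partial_\xi\chi<0$. Choose $\rho,\kappa>0$, with $[-\rho,\rho]\subset J$, so that the divergence is negative on the square $|\xi-\Psi_\star|\le\rho$, $|y|\le\rho$ whenever
$$|v|\le\kappa,\quad |v'|\le\kappa\quad\text{on }[-\rho,\rho]. \tag{10}$$
Choose $\rho'\in(0,\rho]$ with $|\Psi-\Psi_\star|\le\rho/2$ on $[-\rho',\rho']$, and set
$$\gamma=\inf\{\Gamma(l,r):\ l,r\in J,\ l\le0\le r,\ r-l\ge\rho'\}.$$
Then $\gamma>0$ by Fact 1(a) and compactness. For S2 we also use that, by coercivity, $\Gamma\to\infty$ as $l$ or $r$ approaches an end of $\mathcal I$. These constants do not depend on $\eta$, so we may require
$$\eta<\min\{\gamma/3,\ \rho/4\}. \tag{11}$$

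Suppose that (10) holds and that a periodic orbit in $\Xi\times J$ has output range $[l,r]$. Then $l<0<r$, and every arc of the orbit starts in the band. By (7), $\xi\le\max_{[l,0]}\Psi+2\eta$ on its rising arcs. The rising arc that ends at $r$ sweeps $[0,r]$, so
$$\max_{[0,r]}\Psi<\max_{[l,0]}\Psi+3\eta.$$
Likewise (8) gives $\min_{[0,r]}\Psi<\min_{[l,0]}\Psi+3\eta$. Thus $\Gamma(l,r)<\gamma$, and therefore $r-l<\rho'$. By (7) and (8), $|\xi-\Psi_\star|\le\rho/2+2\eta<\rho$ on the orbit. The orbit lies in the square, contradicting Bendixson's criterion.

Suppose also that $v'(0)<0$. The Jacobian at $x_\star$ has negative trace and determinant $-v'(0)\,\sigma\,\partial_\xi\chi>0$, so $x_\star$ is exponentially stable. By the Poincaré–Bendixson theorem, every solution confined to a compact subset of $\Xi\times J$ has $x_\star$ in its limit set. It therefore converges to $x_\star$.

*Step 4: S1 and S2.* For S1, let $\Xi$ be the closed $1$-neighbourhood of $\Psi([a,b])$. Since $[a,b]$ is trapping, we can choose $c_1,c_2$ and $\eta\le\eta_0$ satisfying (9), (11) and $\xi(K)\subset[c_1,c_2]$. For all small $k$, the function $v=-ky$ is small on $[a,b]$ and satisfies (10). Steps 2 and 3 give S1.

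For S2, take $\Xi=\mathbb R$ and fix $\eta$ as in (11). Choose $k(y)>0$, constant on $[-\rho,\rho]$, so that $v=-k(y)y$ satisfies (10) and $|v|\le\min\{\delta,\delta_0\}$. By coercivity, $\sup_{y\le0}\Psi$ and $\inf_{y\ge0}\Psi$ are finite.

Given an initial state, take $c_1\le\inf_{y\ge0}\Psi$ and $c_2\ge\sup_{y\le0}\Psi$ with $\xi(0)\in[c_1,c_2]$. For $a,b$ near the ends of $\mathcal I$, (9) holds and $y(0)\in[a,b]$. Steps 2 and 3 give convergence. Lemma 1 in Appendix A gives C1–C6 with a proper $P$.

*Step 5: S3.* Reversing time and replacing $\xi$ by $-\xi$ preserves the form (5) and properties (a)–(c), and replaces $\Psi$ by $-\Psi$. For the reversed system $[l,r]$ is trapping. Choose $\Xi$, $\eta$ and $c_1<-\Psi_\star<c_2$ so that Step 2 applies to it, and let $\delta_0=\min_{[l,r]}\delta$.

Take a feedback as in S3 with no second equilibrium in $\mathbb R\times[l,r]$. By (a) and (b), the equilibria there correspond to the zeros of $v$. So $v$ vanishes only at $0$.

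A solution starting near $x_\star$ with $y=0$ and $\xi>\Psi_\star$ has $\dot y(0)>0$, stays near $x_\star$ and converges to it. Its output attains a positive maximum, where (6) gives $v\le0$. Hence $v<0$ on $(0,r]$. Similarly $v>0$ on $[l,0)$, so $v$ is small.

By Step 2, the backward orbit of a point near, but different from, $x_\star$ stays in a compact subset of $\mathbb R\times[l,r]$. Its $\alpha$-limit set cannot contain the stable equilibrium $x_\star$. By the Poincaré–Bendixson theorem, this set is a periodic orbit.

The final assertion follows from S2, S3 and Fact 1(b). ∎

**Remark 1.** Conditions C1–C6 alone do not imply global stability. Let $p(s)=s\exp(-s^2)$ and $k>0$, and consider
$$\dot x_1=-k\,p(x_2),\qquad \dot x_2=x_1-p(x_2).$$
After a shift of coordinates, this is the Buck converter with load $1+p$ under the controller of [1, Proposition 2]. It satisfies C1–C6 with $\alpha_1=-1/k$, $\alpha_2=0$, $\beta=1$.

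Start from $x_2=0$ and $x_1>(3+k)/2$. While $x_1\ge3/2$ we have $\dot x_2\ge1$, so $x_1$ decreases by at most $k\int_0^\infty p=k/2$. Hence $x_1>3/2$ for all time, and $x_2\to\infty$. Lemma 1 gives a corrected statement and a converse.

**Remark 2.** If $\Psi'_\star>0$, a blocking interval has $\Psi(r)<\Psi_\star<\Psi(l)$. So NB then holds as soon as $(y-y_\star)(\Psi-\Psi_\star)\ge0$ on *one* side of $y_\star$. In particular, if $\{\Psi'<0\}$ is an interval or is empty, NB reduces to $\Psi'_\star>0$.

## III. The Buck, Boost and Buck-Boost Converters

### A. Average models

Let $x_1$ be the inductor current and $x_2$ the capacitor voltage, in units where the source voltage is one. The load current is $h(x_2)>0$, and $u\in(0,1)$. As in [1], the Buck converter is
$$L\dot x_1=u-x_2,\qquad C\dot x_2=x_1-h(x_2). \tag{12}$$
The other two converters are
$$L\dot x_1=1-g(x_2)u,\qquad C\dot x_2=x_1u-h(x_2), \tag{13}$$
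with $g(y)=y$ for the Boost and $g(y)=y+1$ for the Buck-Boost.

### B. A common form and the assignable equilibria

A change of input brings all three models to the form
$$L\dot x_1=\nu\,w,\qquad C\dot x_2=\nu\,[\,x_1-\Psi(x_2)-q\,w\,]. \tag{14}$$
Here $\nu>0$ and $q\ge0$ are functions of $(x_2,w)$ on an open set $\mathcal W\supset\mathcal I\times\{0\}$. A feedback $w(y)$ is *admissible* if its graph lies in $\mathcal W$. For the converters, $\mathcal W$ expresses $u\in(0,1)$, and the data are as follows.

| Converter | $w$ | $\nu$ | $q$ | $\Psi$ | $\mathcal I$ |
|---|---|---|---|---|---|
| Buck | $u-x_2$ | $1$ | $0$ | $h$ | $(0,1)$ |
| Boost | $1/u-g$ | $u$ | $h$ | $gh$ | $(1,\infty)$ |
| Buck-Boost | $1/u-g$ | $u$ | $h$ | $gh$ | $(0,\infty)$ |

The assignable equilibria are $(\Psi(y),y)$ with $y\in\mathcal I$ and $w=0$. For (14) we have $S=0$, $\xi=x_1$ and $\Delta>0$. Thus $\Psi$ is the characteristic of Section II.

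## IV. Control Design for the Converters

### A. One controller for all inductances and capacitances

Statement S3 concerns low gains only. For (14) this restriction disappears if the controller must work for all $L$ and $C$.

**Proposition 2.** Consider (14). Let $J\subset\mathcal I$ be a compact interval with $y_\star$ in its interior, or let $J=\mathcal I$ with $\Psi$ coercive. Consider two statements.

- (i) NB holds on $J$.
- (ii) There is one admissible feedback on $J$ such that, for all $L,C>0$, the point $x_\star$ is exponentially stable and attracts every solution that stays in $\mathbb R\times J$ for all $t\ge0$.

Then (i) implies (ii), with a feedback that satisfies C1–C6 on $\mathbb R\times J$ for all $L,C$. Its energy function is obtained from one scalar ODE. If $J=\mathcal I$, this feedback makes $x_\star$ GAS.

Conversely, (ii) implies (i) if $q>0$ or if there is no tie in $J$. In particular, for the Boost and Buck-Boost converters and compact $J$, (i) and (ii) are equivalent for every smooth positive load.

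The proof is in Appendix B.

**Remark 3.** The controllers of [1] have an equilibrium at every solution of $\Psi(y)=\Psi_\star$. An N-shaped characteristic can have three such solutions. By Remark 2, Proposition 2 still applies at both outer ones, provided their slopes are positive.

Such cases require an energy that, unlike those of [1], is not separable. Indeed, suppose that a feedback as in (ii) satisfies C1–C6 with $P=P_1(x_1)+P_2(x_2)$. By C1, C5 and C6, $P_2'$ has the sign of $y-y_\star$. Evaluating $\dot P\le0$ on the line $x_1=x_{1\star}$ gives $(y-y_\star)(\Psi-\Psi_\star+qw)\ge0$. Appendix B shows that $(y-y_\star)w\le0$. Hence $(y-y_\star)(\Psi-\Psi_\star)\ge0$ throughout $J$.

### B. Stabilizable set points and regions of attraction

With $w$ as the input, (4) becomes
$$u=x_2-k(x_2-y_\star)\ \ \text{for (12)},\qquad u=\frac1{g(x_2)-k(x_2-y_\star)}\ \ \text{for (13)}. \tag{15}$$
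The load enters only through the permitted range of $k$. The second law has the form of the power-shaping controller recalled in [7, eqs. (4), (18)], where $h'>0$ is assumed. Our contribution here is the range of loads and initial states for which it is proved to work.

**Proposition 3.** Consider any of the three converters, with fixed $L,C>0$ and $y_\star\in\mathcal I$.

**P1.** Some static voltage feedback makes $x_\star$ exponentially stable if and only if $\Psi'_\star>0$.

**P2.** Let $[a,b]\subset\mathcal I$ be a trapping interval on which NB holds, and let $K$ be a compact subset of $(\Psi(a),\Psi(b))\times[a,b]$. For all small $k>0$, the law (15) makes $x_\star$ exponentially stable and attracts $K$. Solutions starting in $K$ satisfy $x_1>0$, $x_2\in[a,b]$ and $u\in(0,1)$ for all time.

**P3.** For the Buck-Boost converter, suppose that $h(0^+)=0$, that $g(y)h(y)\to\infty$ as $y\to\infty$, and that NB holds on $(0,\infty)$. Then P2 applies to every compact subset $K$ of the open positive quadrant, for suitable $a,b$. No static voltage feedback makes this whole quadrant both forward invariant and attracted to $x_\star$.

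The proof is in Appendix C.

**Remark 4.** For a resistor in parallel with a constant power load, $h(y)=\mathsf Ry+\mathsf P/y$ with $\mathsf R,\mathsf P>0$. All three characteristics are then convex, so NB reduces to $\Psi'_\star>0$.

| Converter | Assumed in [1] | Necessary and sufficient for P1 and NB |
|---|---|---|
| Buck | $\mathsf P<\mathsf Ry_\star^2$ | $\mathsf P<\mathsf Ry_\star^2$ |
| Boost | $\mathsf P<\mathsf Ry_\star^2$ | no restriction |
| Buck-Boost | $\mathsf P<\mathsf Ry_\star^2$ | $\mathsf P<\mathsf Ry_\star^2(2y_\star+1)$ |

**Remark 5.** Proposition 1 also covers an inductor resistance $r_L>0$, a case left for future work in [6, Remark 7]. Take $L=C=1$ and add $-r_Lx_1$ to the first equation of (13). Where $4r_Lgh<1$, the low-current equilibria are
$$\psi=\frac{1-\sqrt{1-4r_Lgh}}{2r_L},\qquad u_e=\frac{1-r_L\psi}{g}.$$
On an interval where also $u_e<1$, assumptions A1–A4 hold, with
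$$\Delta=2r_L\psi-1<0,\qquad \Psi(y)=\psi(y)+r_L\int_{y_\star}^y\frac{ds}{u_e(s)}.$$
If $gh$ is nondecreasing, then $\Psi'>0$, and S1 applies on every compact subinterval around $y_\star$. The controller now depends on the load through $u_e$.

### C. The Buck converter with an unbounded input

The necessity statements above need either low gain or independence of $L$ and $C$. Without these requirements, a blocking interval can be overcome.

**Proposition 4.** Consider (12) on $\mathbb R^2$, with $u\in\mathbb R$, fixed $L,C>0$, and $h:\mathbb R\to\mathbb R$. Suppose that $(y-y_\star)(h(y)-h_\star)>0$ for all large $|y|$. Some static voltage feedback makes $x_\star$ exponentially stable and GAS if and only if $h'_\star>0$.

The proof is in Appendix D.

## V. Concluding Remarks and Future Work

For the plants considered here, the search for functions satisfying C1–C6 can be replaced by inspecting the graph of $\Psi$. Under the stated hypotheses, the test is exact for low-gain global stabilization and for converter control that is independent of $L$ and $C$.

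Three questions remain. Ties are not classified, except in (14) with $q>0$. For a fixed plant with a fixed, finite input range, we do not characterize which blocking intervals can be overcome. Finally, the results concern average models and give no convergence rate, so transient performance and switching effects need separate study.

## Appendix A. Conditions C1–C6 and Global Stability

**Lemma 1.** Let $\hat f$ be a vector field on $\mathcal X$. Conditions C1–C6 make $x_\star$ asymptotically stable, and GAS if $P$ is proper. Conversely, if $x_\star$ is exponentially stable and GAS, then C1–C6 hold with a proper $P$.

*Proof.* The first claim follows from $\dot P=\alpha_1\hat f_1^2+\alpha_2\hat f_2^2$ and LaSalle's principle.

For the converse, let $\varphi_t$ be the flow. Take a proper function $N\ge0$ that vanishes near $x_\star$, and set
$$\lambda=1+\frac{|\nabla N|^2}{|\hat f|^2},\qquad P(x)=\int_0^\infty\big(\lambda|\hat f|^2\big)(\varphi_t(x))\,dt ,$$
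with $\lambda(x_\star)=1$. By induction on the variational equations, $\varphi_t(x)-x_\star$ and all its $x$-derivatives decay exponentially, locally uniformly in $x$. So $P$ is smooth, and $\nabla P^\top\hat f=-\lambda|\hat f|^2$. Since $\lambda|\hat f|\ge|\nabla N|$, we have $P\ge N$, so $P$ is proper.

Let $A$ be the Jacobian of $\hat f$ at $x_\star$, and let $\Pi=\nabla^2P(x_\star)$. Comparing quadratic terms gives $\Pi A+A^\top\Pi=-2A^\top A$. Hence $\Pi>0$.

Away from $x_\star$ we can write $\nabla P=-\lambda\hat f+\beta\,(\hat f_2,-\hat f_1)^\top$ with $\beta$ smooth. This gives (2) with $\alpha_1=\alpha_2=-\lambda$.

Near $x_\star$ the components of $\hat f$ are local coordinates. So $\nabla P=Q^0\hat f$ for a smooth matrix $Q^0$ with $Q^0_\star=\Pi A^{-1}$, whose symmetric part is $-I$. In particular, $Q^0_{12}+Q^0_{21}=d_1\hat f_1+d_2\hat f_2$ with $d_1,d_2$ smooth. The matrix
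$$Q=Q^0+\begin{bmatrix}d_1\hat f_2&-d_1\hat f_1\\-d_2\hat f_2&d_2\hat f_1\end{bmatrix}$$
has the form (2), satisfies $Q\hat f=\nabla P$, and has negative diagonal entries near $x_\star$.

Patch the two choices with a partition of unity. Then $\alpha_1,\alpha_2<0$ everywhere, and C1–C6 follow. ∎

## Appendix B. Proof of Proposition 2

Shift coordinates so that $y_\star=0$ and $\Psi_\star=0$. The key step is to pair each output left of the set point with an output right of it at which $\Psi$ is larger.

**Lemma 2.** Let $\Psi:\mathbb R\to\mathbb R$ be continuous and coercive, with $\Psi(0)=0$, $\Psi'(0)>0$ and no blocking interval. There are smooth functions $z_0,m_0:\mathbb R\to\mathbb R$ such that

- $z_0=y^2/2$ for small and for large $|y|$, and $yz_0'(y)>0$ for $y\ne0$;
- $m_0$ has compact support in $(0,\infty)$;
- $y\,[\Psi(y)-m_0(z_0(y))]>0$ for $y\ne0$.

*Proof.* For $s,t\ge0$ put $A(s)=\Psi(-s)$ and $B(t)=\Psi(t)$. By coercivity, $\sup A$ and $\inf B$ are finite. We build a polygonal path, nondecreasing in both coordinates, that starts at the origin and then lies in the open set
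$$O=\{(s,t):\ s,t>0,\ A(s)<B(t)\}.$$

Call $(s,t)$ a *record* if $A(s)=\min_{[0,s]}A<0$ and $B(t)=\max_{[0,t]}B>0$. There is a record $(s_0,t_0)$ with $A<0$ on $(0,s_0]$ and $B>0$ on $(0,t_0]$. Join the origin to it inside this rectangle, starting along the diagonal. By Fact 1(a) and coercivity,
$$\gamma:=\inf\{\Gamma(-s,t):\ s\ge s_0,\ t\ge t_0\}>0 .$$

Suppose that the path has reached a record $(s,t)$. Let $s'$ be the first point after $s$ with $A(s')=B(t)$. Let $t'$ be the first point after $t$ with $B(t')=A(s)$. Either may be infinite. The segments $[s,s')\times\{t\}$ and $\{s\}\times[t,t')$ lie in $O$.

If $s'$ and $t'$ are finite, then $\Gamma(-s',t')\ge\gamma$ gives
$$\max_{[0,t']}B\ge B(t)+\gamma\qquad\text{or}\qquad \min_{[0,s']}A\le A(s)-\gamma .$$
In the first case a maximizer lies in $(t,t')$, and we move $t$ to it. In the second case we move $s$ to a minimizer in $(s,s')$. Either move reaches a new record and raises $B(t)-A(s)$ by at least $\gamma$.

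While $s'$ and $t'$ are finite,
$$B(t)-A(s)=A(s')-B(t')\le\sup A-\inf B .$$
So after finitely many moves one of them is infinite. Suppose $t'=\infty$; the other case is symmetric. Take $T\ge\max\{s,t\}$ with $B>\sup A$ on $[T,\infty)$. Continue the path to $(s,T)$, then to $(T,T)$, and then along the diagonal.

Write the path as $(s(\lambda),t(\lambda))=(\lambda+p(\lambda),\lambda-p(\lambda))$. The function $p$ is $1$-Lipschitz, with compact support in $(0,\infty)$. Replace it by a mollification of $(1-\epsilon)p$. If $\epsilon$ and the mollifier's support are small, the path stays in $O$, and now $|p'|<1$.

Define $z_0(-s(\lambda))=z_0(t(\lambda))=\lambda^2/2$. By a partition of unity, choose a smooth $\mu$ with $A(s(\lambda))<\mu(\lambda)<B(t(\lambda))$ for $\lambda>0$. It can be taken to vanish for small and for large $\lambda$, where $A<0<B$. Set $m_0(\lambda^2/2)=\mu(\lambda)$, and $m_0=0$ on the negative axis. ∎

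**(i) implies (ii).** If $J$ is compact, extend $\Psi|_J$ continuously to $\mathbb R$ with slope one outside $J$. A blocking interval cannot have an endpoint outside $J$, so none is created. If $J=\mathcal I$, identify $\mathcal I$ with $\mathbb R$ by an increasing diffeomorphism equal to the identity near $0$.

In both cases Lemma 2 gives $m_0$ and a proper function $z_0$ on $J$. The quotient $\varrho_0=(\Psi-m_0\circ z_0)/z_0'$ is smooth and positive on $J$, with $\varrho_0(0)=\Psi'(0)$.

Take $\theta$ with $\theta(0)=0$ and $\theta'>0$, and set
$$z=\theta\circ z_0,\qquad m=m_0\circ\theta^{-1},\qquad w(y)=-z'(y),$$
where $m$ is extended by zero to $\mathbb R$. Choose $\theta'$ so small that $w$ is admissible, $|qw|\le1$, and
$$\varrho:=\frac{\Psi+qw-m\circ z}{z'}=\frac{\varrho_0}{\theta'(z_0)}-q>0 .$$
This is possible because $z_0$ is proper: each compact range of its values imposes only a positive upper bound on $\theta'$. The feedback $w$ does not depend on $L$ or $C$.

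Now fix $L,C$ and put $\varepsilon=C/L$. The scalar ODE
$$\varepsilon\,\frac{d\zeta}{dx_1}=m(\zeta)-x_1 \tag{16}$$
is globally Lipschitz. Let $H(x_1,\zeta)$ be the value at $x_1=0$ of its solution through $(x_1,\zeta)$. Then
$$\partial_\zeta H>0,\qquad \varepsilon\,\partial_{x_1}H=(x_1-m(\zeta))\,\partial_\zeta H .$$
Define the energy $P(x)=H(x_1,z(x_2))$. In closed loop,
$$L\hat f_1=-\nu z',\qquad C\hat f_2=\nu\,(x_1-m(z)-\varrho z').$$
It follows that
$$\nabla P=\frac{L\,\partial_\zeta H}{\nu}\begin{bmatrix}-\varrho/\varepsilon&1\\-1&0\end{bmatrix}\hat f ,$$
which gives C1–C4.

Near the origin $P=z(x_2)+x_1^2/(2\varepsilon)$, and $z''(0)>0$. This gives C5. The set in C6 is $\{x_2=0\}$, whose largest invariant subset is the origin. The Jacobian at the origin is a positive multiple of
$$\begin{bmatrix}0&-\varepsilon z''(0)\\1&-\varrho(0)z''(0)\end{bmatrix},$$
which is Hurwitz.

Integrating (16) gives
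$$P\ge z+\varepsilon^{-1}\big(x_1^2/2-|x_1|\max|m|\big).$$
Since $P$ does not increase, $x_1$ is bounded along every solution in $\mathbb R\times J$. For compact $J$, LaSalle's principle gives (ii).

For $J=\mathcal I$, the function $\Psi+qw$ is coercive. As $x_1$ is bounded, $\dot x_2$ points inward near both ends of $\mathcal I$. So every solution stays in a compact set, and LaSalle's principle gives GAS.

**(ii) implies (i).** Put $F(y)=\Psi(y)+q(y,w(y))\,w(y)$. After division by $\nu/C>0$, the closed loop is
$$\dot x_1=\varepsilon w(y),\qquad \dot y=x_1-F(y).$$
Exponential stability gives $w(0)=0$, $w'(0)<0$ and $F'(0)>0$. Hence
$$\Psi'(0)=F'(0)-q_\star w'(0)>0. \tag{17}$$
Each zero of $w$ yields an equilibrium, so $yw(y)<0$ for $y\ne0$. Thus $F\ge\Psi$ for $y\le0$, and $F\le\Psi$ for $y\ge0$.

Suppose that NB fails. If $q>0$, take a blocking interval $[l,r]\subset J$. Then
$$F(l)>\Psi(l)\ge\max_{[0,r]}F,\qquad F(r)<\Psi(r)\le\min_{[l,0]}F ,$$
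so $[l,r]$ is repelling for $F$. If instead there is no tie, Fact 1(b) gives an interval that is repelling for $\Psi$, and hence for $F$.

Apply S3 to the plant $\dot x_1=v$, $\dot y=x_1-F(y)$, whose characteristic is $F$, with the feedback $v=\varepsilon w$. For small $\varepsilon$ there is a periodic orbit in $\mathbb R\times J$. This contradicts (ii). ∎

## Appendix C. Proof of Proposition 3

**P1.** Necessity is (17), which used only exponential stability for one pair $L,C$. For sufficiency, apply Proposition 2 on a short interval where $\Psi'>0$.

**P2.** Restrict (14) to a small neighbourhood of $[a,b]$ and to small $|w|$, so that $u\in(0,1)$. Apply S1 with input $w$ and $\eta_0<\min_{[a,b]}\Psi$. Since $\xi=x_1$, the current stays positive.

**P3.** We have $\Psi(0^+)=0<\inf_{y\ge y_\star}\Psi$ and $\sup_{y\le y_\star}\Psi<\infty$. Also $\Psi(y)\to\infty$ as $y\to\infty$. So $[a,b]$ is trapping for all small $a$ and large $b$, and the rectangles in P2 exhaust the quadrant.

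For the last claim, consider any feedback. If $w\ge0$ everywhere, then $x_1$ never decreases, and states with $x_1>x_{1\star}$ are not attracted. If $w(y_0)<0$ for some $y_0$, the solution from $(x_1,y_0)$ leaves the quadrant when $x_1>0$ is small. ∎

## Appendix D. Proof of Proposition 4

For every feedback the Jacobian at $x_\star$ has trace $-h'_\star/C$. This proves necessity.

For sufficiency, shift $x_\star$ to the origin and rescale time. The closed loop becomes
$$\dot x_1=-G(y),\qquad \dot y=x_1-\Psi(y),$$
where $G$ can be chosen freely. Take $0<2\rho<R$ such that $y\Psi(y)>0$ for $0<|y|\le2\rho$ and for $|y|\ge R$. Define zone 1 by $\rho\le|y|\le2\rho$ and zone 2 by $2\rho<|y|<R$. Let $c>0$ be the minimum of $|\Psi|$ in zone 1, and let $D=\max_{|y|\le R}|\Psi|$.

Choose $G$ odd, positive for $y>0$, and equal to $y$ outside zone 1. Its integral $\Lambda=\int_\rho^{2\rho}G$ will be taken large. The origin is the only equilibrium, and it is exponentially stable.

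The function $W=x_1^2/2+\int_0^yG$ is proper, and $\dot W=-G\Psi$. Therefore $\dot W\le-c|\dot x_1|$ in zone 1, $\dot W\le D|\dot x_1|$ in zone 2, and $\dot W<0$ elsewhere unless $y=0$.

Cut a nonconstant solution at the isolated instants where $y=0$ or $\dot y=0$. On each piece $x_1$ and $y$ are monotone, and
$$|G|\,|dy|=|x_1-\Psi|\,|dx_1|. \tag{18}$$
Call a piece *complete* if it joins two consecutive cuts. Since $\ddot y=-G(y)$ where $\dot y=0$, a complete piece has one end on $y=0$.

Let $\ell_i$ be the variation of $x_1$ on the part of a piece that lies in zone $i$. In zone 2 the integral of (18) is at most $R^2/2$. Separating the values $|x_1|\le D+1$ from the others gives, for every piece,
$$\ell_2\le c_1:=2D+2+R^2/2 .$$

A complete piece that meets zone 2 crosses all of zone 1. Let $n$ be the value of $|x_1|$ where $|y|=2\rho$. In zone 2, (18) gives $(n-c_1-D)\ell_2\le R^2/2$. Hence
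$$(1+n)\ell_2\le c_2:=R^2/2+(1+c_1+D)c_1 .$$
In zone 1, with $X=(1+n)\ell_1$, it gives
$$\Lambda\le(n+\ell_1+D)\ell_1\le(1+D)X+X^2 .$$
The constants $c$, $D$ and $c_2$ do not depend on $\Lambda$. Fix $\Lambda$ so large that the last inequality forces $cX>Dc_2$. Then $c\ell_1>D\ell_2$.

Thus $W$ strictly decreases over every complete piece, and there is no periodic orbit. On any time interval there are at most two incomplete pieces, so $W(t)\le W(0)+2Dc_1$. All solutions are therefore bounded, and the Poincaré–Bendixson theorem gives GAS. ∎
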